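# Rank-One Centering in a Wide Neighborhood for Convex Quadratic Semidefinite Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract** Wide neighborhood algorithms of Ai–Zhang type correct every complementarity eigenvalue that lies below a threshold. We ask how many eigenvalues must be corrected. For convex quadratic semidefinite optimization of order $n$, one is enough. We add a rank-one term to the right-hand side of the Nesterov–Todd affine-scaling system. Started from a strictly feasible point in the Schatten 1-norm neighborhood, the resulting algorithm stays in a wide neighborhood and has iteration complexity $O(\sqrt n\log\varepsilon^{-1})$. With a term of rank $r$, every single iteration removes a fraction $\Omega\big(\sqrt{\min\{1,r/\log n\}/n}\big)$ of the duality gap. This order is optimal among Nesterov–Todd methods whose right-hand side and neighborhood depend only on the complementarity spectrum, provided the neighborhood contains a fixed negative infinity neighborhood. For such methods, a guaranteed fraction $\Omega(1/\sqrt n)$ inside the Schatten $p$-norm neighborhood requires rank $\Theta(n^{p/2})$ if $1\le p\le2$, and is impossible if $2<p<\infty$.

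**Keywords** Convex quadratic semidefinite optimization · Wide neighborhood · Affine scaling · Low-rank centering · Cup game

**Mathematics Subject Classification** 90C22 · 90C25 · 90C51

## 1 Introduction

Write $\mathcal S^n$ for the real symmetric matrices of order $n$, and $M\cdot N=\operatorname{Tr}(MN)$. The convex quadratic semidefinite optimization (CQSDO) problem and its dual are

$$
\text{(P)}\quad \min\Big\{C\cdot X+\tfrac12X\cdot\mathcal Q(X):\ A_i\cdot X=b_i\ (1\le i\le m),\ X\succeq0\Big\},
$$

$$
\text{(D)}\quad \max\Big\{b^Ty-\tfrac12X\cdot\mathcal Q(X):\ \sum_{i=1}^m y_iA_i-\mathcal Q(X)+S=C,\ S\succeq0\Big\}.
$$

Here $C\in\mathcal S^n$, the matrices $A_i\in\mathcal S^n$ are linearly independent, and the operator $\mathcal Q$ is self-adjoint and positive semidefinite. The duality gap at a feasible point is $X\cdot S=n\mu$.

A primal-dual direction usually has two parts. The affine-scaling part reduces the gap, and the centering part keeps the eigenvalues of $XS$ away from zero. With no centering, Monteiro et al. [1] obtained an $O(nL^2)$ iteration bound for linear and convex quadratic problems of input length $L$. With a multiple of the identity as the centering term, the classical bounds for the Nesterov–Todd (NT) direction [2] are $O(\sqrt n\log\varepsilon^{-1})$ in a small neighborhood of the central path and $O(n\log\varepsilon^{-1})$ in a wide one [3].

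Ai [4] and Ai and Zhang [5] reached the short-step bound in wide neighborhoods by giving extra weight to the products below a threshold $\tau\mu$. Li and Terlaky [6] carried this over to semidefinite optimization with a Frobenius norm neighborhood, and Yang et al. [7] worked with the Schatten 1-norm. Pirhaji et al. [8] treated CQSDO in the 1-norm neighborhood, using the scaled right-hand side
$$(\tau\mu I-\hat X\hat S)^-+\sqrt n\,(\tau\mu I-\hat X\hat S)^+ .$$
They also compared the 1-norm and Frobenius neighborhoods numerically. The known iteration bounds for the two have the same order.

The positive part in this formula can have rank of order $n$. We ask how much of it is needed. The question is suggested by the estimate behind [8], which bounds the second-order error of a step in the *trace* norm. Thus a step lowers the eigenvalues by a bounded total amount, although the algorithm cannot control how that amount is distributed.

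This is the setting of the cup game. An adversary pours one unit of water into $n$ cups, and a player then removes water from one cup. Choosing the fullest cup keeps all levels at $O(\log n)$, and no deterministic strategy does better [9, 10, 11]. Our neighborhood adapts the invariants of that game, and our first lower bound adapts its standard adversary.

The closest earlier work on sparse right-hand sides is by Cohen et al. [12]. For linear optimization near the central path, they sample $\tilde O(\sqrt n)$ coordinates in each iteration. Their whole right-hand side is sparse, whereas we retain the affine-scaling part. Gondzio [13] corrects only outlying products as a practical device, but does not limit their number. Lee and Sidford [14] use a different two-player game to maintain barrier weights. To our knowledge, the number of eigenvalues that must be corrected has not been determined before, even for linear optimization.

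For fixed neighborhood parameters, we prove the following.

1. Affine scaling with a centering term of rank at most $r$, for any $r\ge1$, has complexity $O(\sqrt n\log\varepsilon^{-1})$ from any start in the 1-norm neighborhood. The iterates stay in a wide neighborhood, and each iteration removes a fraction $\Omega\big(\sqrt{\min\{1,r/\log n\}/n}\big)$ of the gap (Theorem 4.1).
2. This fraction is optimal up to an absolute constant for large $n$, in the class of methods mentioned in the abstract and defined in Definition 5.1. The class allows any step size and any additional multiple of the identity (Theorem 5.1).
3. In the same class, the Schatten neighborhoods differ sharply in the rank they require (Theorem 5.2).

In particular, the following ranks are necessary and sufficient for removing a fraction $\Omega(1/\sqrt n)$ of the gap in *every* iteration.

| Neighborhood | Rank |
|---|---|
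| Frobenius norm [6] | $\Theta(n)$ |
| Schatten 1-norm [7, 8] | $\Theta(\sqrt n)$ |
| Best spectral neighborhood containing a negative infinity neighborhood | $\Theta(\log n)$ |

Section 2 contains two matrix inequalities. Section 3 presents the neighborhood and the algorithm. Section 4 analyzes one step, and Sect. 4.1 gives the iteration bound. Section 5 determines the necessary rank, and Sect. 6 concludes.

## 2 Preliminaries

Let $M\circ N=\frac12(MN+NM)$. For $M\in\mathcal S^n$, the positive part $M^+$ is obtained by replacing the negative eigenvalues by zero, and $M^-=M-M^+$. Positive parts of vectors are taken entrywise. The symbol $\|\cdot\|_p$ denotes the $p$-norm of a vector or the Schatten $p$-norm of a matrix, so that $\|\cdot\|_2$ is the Frobenius norm. We write $e$ for the all-ones vector and $\lambda(M)$ for the vector of eigenvalues of $M$.

The next two lemmas are variants of estimates used in [7, 8]. We include their proofs.

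**Lemma 2.1** *Let $M,N\in\mathcal S^n$ and $E=M\circ N$. Then*
$$\|E^-\|_1+\operatorname{Tr}E=\|E^+\|_1\le\tfrac14\|M+N\|_2^2 .$$

*Proof* The equality is immediate. Since $4E=(M+N)^2-(M-N)^2\preceq(M+N)^2$, the inequality follows from the monotonicity of eigenvalues. ∎

**Lemma 2.2** *Let $X,S\succ0$ and $X\circ S=B+E$ with $B,E\in\mathcal S^n$. For all $\nu\in\mathbb R$ and $1\le p<\infty$,*
$$\|(\nu e-\lambda(XS))^+\|_p\le\|(\nu e-\lambda(B))^+\|_p+\|E^-\|_1 .$$

*Proof* The eigenvalues of $XS$ are real. By Schur's triangularization, there is an orthonormal basis $v_1,\dots,v_n$ with $\lambda_i(XS)=v_i^TXSv_i=v_i^T(B+E)v_i$. Hence
$$(\nu-\lambda_i(XS))^+\le(\nu-v_i^TBv_i)^+-v_i^TE^-v_i .$$
The vector $(v_i^TBv_i)_i$ is the image of $\lambda(B)$ under a doubly stochastic matrix. By Jensen's inequality, the first terms on the right form a vector of $p$-norm at most $\|(\nu e-\lambda(B))^+\|_p$. The second terms are nonnegative and sum to $\|E^-\|_1$. The triangle inequality completes the proof. ∎

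## 3 Interior-Point Algorithm with Low-Rank Centering

Let $\mathcal F^0$ be the set of feasible triples $(X,y,S)$ with $X,S\succ0$. At such a point, let $W\succ0$ be the NT scaling matrix, defined by $WSW=X$. Put $P=W^{-1/2}$ and
$$V=PXP=P^{-1}SP^{-1},\qquad V^2=U\operatorname{diag}(\lambda)U^T,$$
where $U$ is orthogonal with columns $u_i$. Then $\lambda=\lambda(XS)$. The *normalized spectrum* is $w=\lambda/\mu$. In Sects. 3 and 4 it is ordered so that $w_1\le\dots\le w_n$.

For a vector $\rho\in\mathbb R^n$, put $R=U\operatorname{diag}(\rho)U^T$ and consider the system

$$
A_i\cdot\Delta X=0\ \ (1\le i\le m),\qquad \sum_{i=1}^m\Delta y_iA_i-\mathcal Q(\Delta X)+\Delta S=0,\qquad V\circ(\Delta\hat X+\Delta\hat S)=R, \tag{3.1}
$$

where $\Delta\hat X=P\Delta XP$ and $\Delta\hat S=P^{-1}\Delta SP^{-1}$. The choice $\rho=-\lambda$ gives the affine-scaling direction.

The first two equations imply $\Delta\hat X\cdot\Delta\hat S=\Delta X\cdot\mathcal Q(\Delta X)\ge0$. The third is equivalent to
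$$\Delta\hat X+\Delta\hat S=U\operatorname{diag}(f)U^T,\qquad f_i:=\rho_i/\sqrt{\lambda_i}.$$
These facts show that $\rho=0$ admits only the zero solution, so (3.1) is uniquely solvable.

We put $E=\Delta\hat X\circ\Delta\hat S$. Primes denote quantities at the point $(X,y,S)+(\Delta X,\Delta y,\Delta S)$.

**Lemma 3.1** *We have $\operatorname{Tr}E\ge0$ and $\|E^-\|_1+\operatorname{Tr}E=\|E^+\|_1\le\frac14\|f\|_2^2$. Suppose that $\min\{\lambda_i,\lambda_i+\rho_i\}>\|E^+\|_1$ for every $i$. Then the new point lies in $\mathcal F^0$, and for all $\nu\in\mathbb R$ and $1\le p<\infty$,*

$$
n\mu'=\sum_i(\lambda_i+\rho_i)+\operatorname{Tr}E,\qquad \|(\nu e-\lambda')^+\|_p\le\|(\nu e-\lambda-\rho)^+\|_p+\|E^-\|_1 . \tag{3.2}
$$

*Proof* The first statement follows from $\Delta\hat X\cdot\Delta\hat S\ge0$ and Lemma 2.1. For $0\le t\le1$, the hypothesis gives
$$(V+t\Delta\hat X)\circ(V+t\Delta\hat S)=V^2+tR+t^2E\succ0 .$$
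A null vector of either factor would make the quadratic form on the left vanish. So both factors remain nonsingular, and by continuity they are positive definite. At $t=1$, taking traces and applying Lemma 2.2 yields (3.2). ∎

Throughout the paper, $0<\tau\le\frac14$ and $0<\beta\le\frac12$. The usual wide neighborhoods are
$$\mathcal N_\infty^-(1-\tau)=\{(X,y,S)\in\mathcal F^0:\ \min_i w_i\ge\tau\},$$
$$\mathcal N_p(\tau,\beta)=\{(X,y,S)\in\mathcal F^0:\ \|(\tau e-w)^+\|_p\le\beta\tau\}.$$
Define the *deficit at level $\nu$* by
$$D_w(\nu)=\sum_i(\nu-w_i)^+=\big\|(\nu I-X^{1/2}SX^{1/2}/\mu)^+\big\|_1 .$$
The neighborhood $\mathcal N_1(\tau,\beta)$ of [8] bounds the deficit at one level. We bound it at all low levels, with a budget that grows geometrically. Fix an integer $1\le r\le n$ and set
$$\gamma=\frac\tau2,\qquad \eta_0=\frac\gamma8\min\Big\{1,\frac r{\log_2(8n)}\Big\},\qquad h=\frac{\eta_0}r,\qquad G(\nu)=n\gamma\,2^{(\nu-\gamma)/h}.$$
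Our neighborhood is

$$
\mathcal M_r(\tau)=\big\{(X,y,S)\in\mathcal F^0:\ D_w(\nu)\le\eta_0+G(\nu)\ \text{ for all }0<\nu\le\gamma\big\}. \tag{3.3}
$$

**Lemma 3.2** *We have*
$$\mathcal N_p(\tau,\beta)\subseteq\mathcal N_\infty^-(1-\gamma)\subseteq\mathcal M_r(\tau)\subseteq\mathcal N_\infty^-\big(1-\tfrac58\gamma\big).$$
*On $\mathcal M_r(\tau)$, the inequality in (3.3) holds for every real $\nu$.*

*Proof* In $\mathcal N_p(\tau,\beta)$ we have $w_1\ge(1-\beta)\tau\ge\gamma$. If $w_1\ge\gamma$, then $D_w(\nu)=0$ for $\nu\le\gamma$. This gives the first two inclusions.

For the third, take $\nu=\gamma-h\log_2(8n)\ge\frac78\gamma$. Then $G(\nu)=\gamma/8$, so $\nu-w_1\le D_w(\nu)\le\gamma/4$.

Finally, $D_w(\nu)=0$ for $\nu\le0$. For $\nu>\gamma$, the bound $h\le\gamma/8$ gives $2^{(\nu-\gamma)/h}\ge\nu/\gamma$, and hence $D_w(\nu)\le n\nu\le G(\nu)$. ∎

We now define the direction. Let
$$s(x)=\max\{\min\{x,\tau\}-\gamma,\ 8\eta_0\},\qquad \eta=\tfrac18s(w_1).$$
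We distribute the amount $\eta$ over the $r$ smallest entries of $w$, raising the lowest ones first. That is, we determine the level $\ell$ and the vector $z$ by

$$
\sum_{i\le r}(\ell-w_i)^+=\eta,\qquad z_i=\begin{cases}(\ell-w_i)^+,& i\le r,\\ 0,& i>r.\end{cases} \tag{3.4}
$$

For $0<\alpha<1$, the right-hand side is

$$
\rho=-\alpha\lambda+(1-\alpha)\mu z . \tag{3.5}
$$

When $r=1$, this is simply
$$R=-\alpha V^2+(1-\alpha)\eta\mu\,u_1u_1^T .$$
Put $\alpha_0=\frac12\sqrt{\eta/n}$. We call $\alpha$ *admissible* if

$$
\alpha_0\le\alpha<1\qquad\text{and}\qquad\|E^+\|_1\le\tfrac14(1-\alpha)\eta\mu . \tag{3.6}
$$

**Algorithm 1: Affine scaling with centering of rank $r$**

- **Step 0.** Choose $\varepsilon>0$, the parameters $\tau,\beta,r$, and a point $(X^0,y^0,S^0)\in\mathcal N_1(\tau,\beta)$.
- **Step 1.** If $n\mu\le\varepsilon$, stop.
- **Step 2.** Compute $\eta$ and $z$. Choose an admissible $\alpha$, for example $\alpha_0$, and solve (3.1) with the right-hand side (3.5).
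- **Step 3.** Add $(\Delta X,\Delta y,\Delta S)$ to the current point and return to Step 1.

The choice $\alpha=\alpha_0$ needs one linear solve. The direction is affine in $\alpha$, so a second solve with the same matrix allows larger values to be tested. Membership in $\mathcal M_r(\tau)$ is never checked.

## 4 Analysis and the Choice of the Step

In Lemmas 4.1–4.4 the current point lies in $\mathcal M_r(\tau)$. The definitions and Lemma 3.2 give

$$
\eta_0\le\eta\le\frac\gamma8\le\frac{w_1}5,\qquad \alpha_0\le\frac1{16},\qquad \ell\le w_1+\eta . \tag{4.1}
$$

If $z_i>0$, then $w_i+z_i=\ell$. Therefore

$$
D_{w+z}(\nu)\le D_w(\nu)\ \text{ for all }\nu,\qquad D_{w+z}(\nu)=D_w(\nu)-\eta\ \text{ for }\nu\ge\ell . \tag{4.2}
$$

**Lemma 4.1** *The value $\alpha_0$ is admissible.*

*Proof* Take $\alpha=\alpha_0$. Dropping the nonpositive cross terms and using (4.1), we obtain
$$\frac{\|f\|_2^2}\mu=\sum_i\frac{(-\alpha w_i+(1-\alpha)z_i)^2}{w_i}\le\alpha^2n+\frac{\eta^2}{w_1}\le\frac\eta4+\frac\eta5\le(1-\alpha)\eta .$$
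Now apply Lemma 3.1. ∎

The next lemma shows that the error of a step returns at most half of the amount $\eta$ removed in (4.2).

**Lemma 4.2** *Let $\alpha$ be admissible, and put $x=\min\{w_1,\tau\}$. Then the new point lies in $\mathcal F^0$, and*

$$
\mu'\le\Big(1-\tfrac14\sqrt{\eta/n}\Big)\mu, \tag{4.3}
$$

$$
D_{w'}(\nu)\le D_{w+z}(\nu)+\tfrac12\eta\quad(0\le\nu\le\tau),\qquad w_1'\ge x-\tfrac12\eta . \tag{4.4}
$$

*Proof* Put $\bar\mu=(1-\alpha)\mu$, so that $\lambda+\rho=\bar\mu(w+z)$. All entries of $\lambda$ and of $\lambda+\rho$ are at least $\bar\mu w_1>\bar\mu\eta/4\ge\|E^+\|_1$. So Lemma 3.1 applies, and
$$\mu'=\bar\mu(1+\delta),\qquad 0\le n\delta=\eta+\frac{\operatorname{Tr}E}{\bar\mu}\le\frac54\eta .$$
Hence $\mu'/\mu\le(1-\alpha_0)(1+5\alpha_0^2)\le1-\alpha_0/2$, which is (4.3).

Apply (3.2) with $p=1$ at the level $\nu\mu'$. Since $D_{w+z}$ is $n$-Lipschitz and $\nu\le\frac14$,
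$$
\begin{aligned}
\mu'D_{w'}(\nu)&\le\bar\mu\,[D_{w+z}(\nu)+n\nu\delta]+\|E^-\|_1\\
&\le\bar\mu\,[D_{w+z}(\nu)+\tfrac14\eta]+\operatorname{Tr}E+\|E^-\|_1\\
&\le\bar\mu\,[D_{w+z}(\nu)+\tfrac12\eta].
\end{aligned}
$$
As $\mu'\ge\bar\mu$, this proves the first part of (4.4). The second part follows by taking $\nu=x$, because $D_{w+z}(x)=0$. ∎

**Lemma 4.3** *For every admissible $\alpha$, the new point lies in $\mathcal M_r(\tau)$.*

*Proof* If $\eta>\eta_0$, then $\eta=(x-\gamma)/8$. In this case (4.4) gives $w_1'\ge\gamma$, and Lemma 3.2 applies.

Let $\eta=\eta_0$. By (4.4), it suffices to show that

$$
D_{w+z}(\nu)\le G(\nu)\quad\text{for every real }\nu . \tag{4.5}
$$

For $\nu\ge\ell$, this follows from (4.2) and the last statement of Lemma 3.2.

Let $\nu<\ell$. The indices $i\le r$ contribute nothing to $D_{w+z}(\nu)$. We may therefore assume that $r<n$ and $w_{r+1}<\nu$. Then
$$\eta_0=\sum_{i\le r}(\ell-w_i)\ge r(\ell-w_{r+1}),$$
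so $\ell\le w_{r+1}+h$. It follows that $\nu+h>\ell$, and that $\nu-w_i\le h$ for all $i>r$. The latter inequality implies $2(\nu-w_i)^+\le(\nu+h-w_i)^+$. Summing over $i>r$ and applying the case already proved at the level $\nu+h$, we get
$$2D_{w+z}(\nu)\le D_{w+z}(\nu+h)\le G(\nu+h)=2G(\nu).$$
This proves (4.5). ∎

For $r=1$, these lemmas already give a bound of order $\sqrt{n\log n}\,\log\varepsilon^{-1}$. To remove the logarithm, we show that iterations with small $\eta$ cannot be too frequent. Define
$$\Psi(w)=\frac{D_w(\tau)}\gamma+\int_{\gamma+8\eta_0}^{\tau}\frac{D_w(\nu)}{(\nu-\gamma)^2}\,d\nu .$$
Thus $\Psi(w)=\int D_w\,d\pi$ for a positive measure $\pi$ on $[\gamma+8\eta_0,\tau]$. Direct integration gives

$$
\pi([a,\tau])=\frac1{s(a)}\qquad\text{for every }a\le\tau . \tag{4.6}
$$

Call an iteration *regular* if $w_1+\eta>\tau$, and *corrective* otherwise.

**Lemma 4.4** *In a regular iteration, $\eta>\tau/18$ and $\Psi(w')\le\Psi(w)+\frac1{15}$. In a corrective iteration, $\Psi(w')\le\Psi(w)-\frac2{45}$.*

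*Proof* In a regular iteration, $x>\tau-\eta$. Hence $8\eta\ge x-\gamma>\gamma-\eta$, which gives $\eta>\tau/18$.

In either kind of iteration, (4.1), (4.2) and (4.4) imply that, for $0\le\nu\le\tau$,
$$D_{w'}(\nu)-D_w(\nu)\le\tfrac12\eta\,\mathbf 1[\nu\ge x-\tfrac12\eta]-\eta\,\mathbf 1[\nu\ge w_1+\eta].$$
Here we used that $D_{w'}(\nu)=0$ when $\nu<x-\eta/2$.

The function $s$ is 1-Lipschitz, and $s(x)=s(w_1)=8\eta$. By (4.6), the integral of the first term with respect to $\pi$ is
$$\frac{\eta/2}{s(x-\eta/2)}\le\frac1{15}.$$
In a corrective iteration, the second term subtracts $\eta/s(w_1+\eta)\ge\frac19$. Since $\frac1{15}-\frac19=-\frac2{45}$, the lemma follows. ∎

### 4.1 Iteration Bound

**Theorem 4.1** *Let $1\le r\le n$, let the starting point lie in $\mathcal N_1(\tau,\beta)$, and let $0<\varepsilon<n\mu^0$. For any admissible choices of $\alpha$, the iterates of Algorithm 1 lie in $\mathcal M_r(\tau)\subseteq\mathcal N_\infty^-(1-\tau/4)$. Every iteration satisfies*

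$$
\mu'\le\left(1-\frac1{16}\sqrt{\frac\tau n\min\Big\{1,\frac r{\log_2(8n)}\Big\}}\right)\mu . \tag{4.7}
$$

*The total number of iterations is at most*
$$43\sqrt{\frac n\tau}\,\ln\frac{n\mu^0}\varepsilon+24\log_2(8n).$$

*Proof* Lemmas 3.2, 4.1 and 4.3 show that the algorithm is well defined and remains in $\mathcal M_r(\tau)$. Inequality (4.7) is (4.3) with $\eta\ge\eta_0$.

Let $N_1$ and $N_2$ count the regular and the corrective iterations. By (4.3) and Lemma 4.4, a regular iteration multiplies $\mu$ by at most $1-\frac1{17}\sqrt{\tau/n}$. No iteration increases $\mu$, so
$$N_1\le17\sqrt{n/\tau}\,\ln(n\mu^0/\varepsilon)+1 .$$
The total mass of $\pi$ is $1/(8\eta_0)$, and $D_{w^0}(\nu)\le\beta\tau\le\gamma$ for $\nu\le\tau$. Hence
$$\Psi(w^0)\le\frac\gamma{8\eta_0}\le\log_2(8n).$$
Since $\Psi\ge0$, Lemma 4.4 gives $N_2\le\frac32N_1+\frac{45}2\log_2(8n)$. Adding the two estimates and using $\log_2(8n)\ge3$ completes the proof. ∎

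For fixed $\tau$, a rank-one centering term therefore suffices to reduce the gap by a factor $\varepsilon\le\frac12$ in $O(\sqrt n\log\varepsilon^{-1})$ iterations. Linear and convex quadratic optimization correspond to diagonal data and iterates. There the algorithm with $r=1$ is affine scaling in which only the smallest product $x_is_i$ is corrected.

## 5 The Rank That Is Necessary

We first specify the class of methods. In this section, spectra are unordered unless stated otherwise.

**Definition 5.1** A vector $\rho$ has *centering rank at most $r$* at $\lambda$ if there are $a_0,a_1\in\mathbb R$ and an index set $T$ with $|T|\le r$ such that
$$\rho_i=a_0+a_1\lambda_i\qquad\text{for all }i\notin T .$$
A *spectral neighborhood* consists of the strictly feasible points with $\lambda(XS)\in\mathcal K$, where $\mathcal K\subseteq\mathbb R^n_{++}$ is a fixed permutation-invariant set.

It *admits the rate $\omega>0$ with rank $r$* if each $\lambda\in\mathcal K$ can be assigned a vector $\rho$ of centering rank at most $r$ with the following property. For every CQSDO problem and every strictly feasible point with $V^2=U\operatorname{diag}(\lambda)U^T$, some positive multiple of the solution of (3.1) leads to a point of the neighborhood with $\mu'\le(1-\omega)\mu$.

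Thus the right-hand side depends only on the spectrum, while the step size may depend on all the data. For the direction of [8], one can take $T=\{i:\lambda_i<\tau\mu\}$. Lemmas 4.1–4.3 with $\alpha=\alpha_0$ show that $\mathcal M_r(\tau)$ admits the rate in (4.7) with rank $r$.

The next lemma shows that the second-order error can be directed to any chosen set of indices.

**Lemma 5.1** *Suppose that $\mathcal K$ admits the rate $\omega$. Let $\lambda\in\mathcal K$, let $\rho$ be its assigned vector, and let $J$ be a nonempty index set. After $\rho$, and with it $f$, is multiplied by a suitable positive number, the vector with entries*

$$
\lambda_i'=\Big(\sqrt{\lambda_i}+\frac{f_i}2\Big)^2-\mathbf 1[i\in J]\,\frac{\|f\|_2^2}{4|J|} \tag{5.1}
$$

*belongs to $\mathcal K$, and*

$$
\omega\mu\le\mu-\mu'=-\frac1n\sum_i\rho_i\le\|f\|_2\sqrt{\mu/n}. \tag{5.2}
$$

*Proof* We have $f\ne0$, since the gap must decrease. Let $g=\pm\|f\|_2|J|^{-1/2}\mathbf 1_J$, with the sign chosen so that $g\ne f$. Put $V=\operatorname{diag}(\sqrt\lambda)$ and consider the problem with
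$$\mathcal Q=0,\quad m=1,\quad A_1=\operatorname{diag}(f-g),\quad b_1=A_1\cdot V,\quad C=V .$$
The point $(V,0,V)$ is strictly feasible, and there $P=I$. Take $U=I$. Since $\|g\|_2=\|f\|_2$, the solution of (3.1) is
$$\Delta X=\tfrac12\operatorname{diag}(f+g),\qquad\Delta y=-\tfrac12,\qquad\Delta S=\tfrac12\operatorname{diag}(f-g).$$
Absorb the step size into $\rho$, $f$ and $g$. The new point is diagonal, and its products are given by (5.1). Summing them gives the equality in (5.2). The last inequality in (5.2) is the Cauchy–Schwarz inequality. ∎

If the spectrum has two large separated clusters, the affine part of $\rho$ must be small.

**Lemma 5.2** *Let $\rho_i=a_0+a_1\lambda_i$ on two index sets $I_1,I_2$, each of size at least $n/4$. Suppose that $\lambda_i=x_1\le\frac12$ on $I_1$, that $\lambda_i=x_2\in[\frac34,3]$ on $I_2$, and that $\sum_{i\in I_1\cup I_2}f_i^2\le\sigma^2$. Then*
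$$|f_i|\le\frac{2\sigma}{\sqrt n}\quad(i\in I_1\cup I_2),\qquad |a_0+a_1x|\le\frac{12\sigma}{\sqrt n}\quad(0\le x\le\tfrac12).$$

*Proof* The first bound holds because $f$ is constant on each set. It gives $|a_0+a_1x_1|\le1.5\sigma/\sqrt n$ and $|a_0+a_1x_2|\le3.5\sigma/\sqrt n$. Hence $|a_1|\le20\sigma/\sqrt n$, and the second bound follows from $|x-x_1|\le\frac12$. ∎

**Theorem 5.1** *There is $n_0=n_0(\tau)$ with the following property. Let $n\ge n_0$ and $1\le r\le n$. If a spectral neighborhood contains $\mathcal N_\infty^-(1-\tau)$ and admits the rate $\omega$ with rank $r$, then*
$$\omega\le17\sqrt{\frac\tau n\min\Big\{1,\frac r{\ln n}\Big\}} .$$

*Proof* Start from the spectrum with $\lfloor n/2\rfloor$ *low* entries equal to $\tau$. Give the remaining *high* entries the common value in $[1,2]$ that makes $\mu=1$. This spectrum lies in $\mathcal K$.

*Case 1: $r>\ln n$.* Apply Lemma 5.1 with $J=\{j\}$, where $j$ is a low index minimizing $|f_j|$. Then $|f_j|\le\|f\|_2/\sqrt{\lfloor n/2\rfloor}$. Positivity of $\lambda_j'$ gives $\|f\|_2<2\sqrt\tau+|f_j|$. For large $n$ this implies $\|f\|_2\le3\sqrt\tau$, and (5.2) yields $\omega\le3\sqrt{\tau/n}$.

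*Case 2: $r\le\ln n$.* Put $q=\lfloor n^{1/4}\rfloor$, and let $K_0$ be a set of $r(q+1)$ low indices. We apply Lemma 5.1 in $q$ successive rounds. In round $j$, let $T_j$ be the exceptional set of the assigned vector. Choose
$$K_j\subseteq K_{j-1}\setminus T_j,\qquad |K_j|=r(q+1-j),$$
and take $J=K_j$. With the rescaled $f$ of that round, define
$$\sigma_j^2=\sum_{i\notin K_j}f_i^2,\qquad \Sigma_j=\frac{\sigma_1+\dots+\sigma_j}{\sqrt n},\qquad\Sigma_0=0 .$$

All indices of $K_j$ have been treated identically. They have a common eigenvalue $\theta_{j-1}$ before round $j$ and $\theta_j$ after it, with $\theta_0=\tau$. They also share one right-hand side entry $\bar\rho_j$ in round $j$. Their own contributions to $\|f\|_2^2$ cancel the term $f_i^2/4$ in (5.1), so

$$
0<\theta_j=\theta_{j-1}+\bar\rho_j-\frac{\sigma_j^2}{4|K_j|}. \tag{5.3}
$$

In round $j$, let $I_1$ and $I_2$ be the sets of low and high indices outside $K_0\cup T_1\cup\dots\cup T_j$. For large $n$, each has at least $n/4$ elements. The spectrum is constant on each of them.

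We prove by induction that

$$
\Sigma_j\le\frac\tau{12},\qquad 0<\theta_j\le\tau+12\Sigma_j-\sum_{k\le j}\frac{\sigma_k^2}{4|K_k|}, \tag{5.4}
$$

and that the hypotheses of Lemma 5.2 hold in round $j$ with $\sigma=\sigma_j$. The inequalities (5.4) are trivial for $j=0$. Assume the claim for the earlier rounds.

By (5.1) and Lemma 5.2, the square roots of the eigenvalues on $I_1\cup I_2$ have moved by at most $\Sigma_{j-1}\le\frac1{48}$. So Lemma 5.2 applies in round $j$. Since $\theta_{j-1}\le2\tau\le\frac12$, it gives $|\bar\rho_j|\le12\sigma_j/\sqrt n$. With (5.3), this proves the second part of (5.4).

That part and the Cauchy–Schwarz inequality imply
$$n\Sigma_j^2\le q\sum_{k\le j}\sigma_k^2\le4q|K_0|(\tau+12\Sigma_j).$$
If $\Sigma_j>\tau/12$, it would follow that $\Sigma_j<96q|K_0|/n=O(n^{-1/2}\ln n)$. This is a contradiction for large $n$, and the induction is complete.

In every round, $\mu\ge|I_2|x_2/n\ge\frac3{16}$. Splitting the sum in (5.2) into the indices outside and inside $K_j$, we obtain
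$$\omega\mu\le\sigma_j\sqrt{\frac\mu n}+\frac{12|K_0|\sigma_j}{n^{3/2}} .$$
Hence $\sigma_j\ge\omega\sqrt n/3$ for large $n$. Finally, (5.4) with $j=q$ gives
$$2\tau>\frac{\omega^2n}{36r}\sum_{k=1}^q\frac1k\ge\frac{\omega^2n\ln n}{144r}.$$
Since $\sqrt{288}<17$, the theorem follows. ∎

Theorem 5.1 matches (4.7) up to an absolute constant, simultaneously in $n$, $r$ and $\tau$, for $n\ge n_0(\tau)$. It concerns the guarantee for a single iteration, and the problem in its proof changes from round to round. It is therefore consistent with the total bound in Theorem 4.1, which has no factor $\sqrt{\log n}$.

We now turn to the Schatten neighborhoods themselves.

**Theorem 5.2** *Fix $\tau$, $\beta$ and $1\le p<\infty$.*

(i) *If $p\le2$ and $r\ge n^{p/2}$, then $\mathcal N_p(\tau,\beta)$ admits the rate $\beta\tau^2/(4\sqrt n)$ with rank $r$.*

(ii) *For every $c>0$ there are $c'>0$ and $n_0$, depending only on $c,p,\tau,\beta$, with the following property. If $n\ge n_0$ and $\mathcal N_p(\tau,\beta)$ admits the rate $c/\sqrt n$ with rank $r$, then $p\le2$ and $r\ge c'n^{p/2}$.*

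*Proof of (i)* Order $w$ increasingly, and put
$$d=(\tau e-w)^+,\qquad t=\beta\tau^2,\qquad\alpha=t/\sqrt n .$$
Let $z_i=td_i$ for $i\le r$ and $z_i=0$ otherwise. The vector
$$\rho=\mu\big[\alpha(\tfrac12e-w)+(1-\alpha)z\big]$$
has centering rank at most $r$.

We have $w_i\ge\tau/2$ and $\|d\|_2\le\|d\|_p\le\beta\tau\le\frac18$. Since $\sum_i w_i=n$, we also have $\sum_i(\frac12-w_i)^2/w_i=\sum_i1/(4w_i)$. Therefore
$$\frac{\|f\|_2^2}\mu\le2\alpha^2\frac n{2\tau}+\frac4\tau t^2\|d\|_2^2\le\frac{2t^2}\tau ,$$
and so $\|E^+\|_1\le\frac12t\beta\tau\mu$. As $\lambda_i$ and $\lambda_i+\rho_i$ are at least $\tau\mu/4$, Lemma 3.1 applies. Using $\sum_iz_i\le t\sqrt n/8$ and $0\le\operatorname{Tr}E\le t\mu/16$ in (3.2), we get
$$1-\frac\alpha2\le\frac{\mu'}\mu\le1-\frac\alpha4 .$$

For every $i$,
$$\tau\mu'-\lambda_i-\rho_i\le\mu\big[(1-\alpha)(d_i-z_i)-\tfrac14\alpha\big]\le(1-\alpha)(1-t)d_i\,\mu .$$
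The last step is immediate for $i\le r$. For $i>r$, it holds because $d_i\le\beta\tau r^{-1/p}\le1/(8\sqrt n)$, so that $td_i\le\alpha/4$. Now (3.2) gives
$$\|(\tau\mu'e-\lambda')^+\|_p\le\big[(1-\alpha)(1-t)+\tfrac12t\big]\beta\tau\mu\le(1-\alpha)\beta\tau\mu\le\beta\tau\mu' .$$
Thus the new point lies in $\mathcal N_p(\tau,\beta)$. ∎

*Proof of (ii)* Let $1\le k\le\lfloor n/2\rfloor$ and $\delta=\beta\tau k^{-1/p}$. Take $\lfloor n/2\rfloor$ low entries, equal to $\tau-\delta$ on a set $K$ of size $k$ and to $\tau$ elsewhere. Give the other entries the common value in $[1,2]$ that makes $\mu=1$. This spectrum belongs to $\mathcal N_p(\tau,\beta)$.

We apply Lemma 5.1 with $J=\{j\}$, for an index $j\in K$ chosen below. Put $\sigma=\|f\|_2$. By (5.2), we have $\sigma\ge c$ and $1-\sigma/\sqrt n\le\mu'\le1$. By (5.1), for $i\in K$,

$$
\tau\mu'-\lambda_i'\ge\delta-\xi_i+\mathbf 1[i=j]\,\frac{c^2}4,\qquad \xi_i:=|\rho_i|+\frac{f_i^2}4+\frac\sigma{\sqrt n}. \tag{5.5}
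$$

Positivity of $\lambda_j'$ gives $\sigma<1+|f_j|$. In both cases below we have $|f_j|=O(\sigma/\sqrt n)$, so $\sigma\le2$ for large $n$.

*Case 1: $p\le2$.* Put $\chi=(c^2/(4\beta\tau))^p$. Choose $0<\zeta\le\frac1{16}$ so small that
$$\kappa:=\frac{27(2\zeta)^{1/p}}{\beta\tau}\le\min\Big\{1,\frac\chi{2p}\Big\},$$
and let $k=\lceil\zeta n^{p/2}\rceil$. If $r\ge k$, there is nothing to prove. Otherwise choose $j\in K\setminus T$, where $T$ is the exceptional set of $\rho$.

For large $n$, Lemma 5.2 applies to the low and high indices outside $K\cup T$. For $i\in K\setminus T$, it gives $|\rho_i|\le12\sigma/\sqrt n$, and hence $f_i^2\le288\sigma^2/(\tau n)$. For large $n$ we conclude that
$$\xi_i\le\frac{27}{\sqrt n}\le\kappa\delta\qquad(i\in K\setminus T).$$
The new spectrum lies in $\mathcal N_p(\tau,\beta)$. Using (5.5) and the inequality $(a+b)^p\ge a^p+b^p$ for $a,b\ge0$, we get
$$(\beta\tau)^p\ge(k-r)(1-\kappa)^p\delta^p+(c^2/4)^p .$$
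Dividing by $(\beta\tau)^p=k\delta^p$ yields $1\ge1-r/k-p\kappa+\chi$. Thus $r\ge\chi k/2$, and we may take $c'=\zeta\min\{1,\chi/2\}$.

*Case 2: $p>2$.* Let $k=\lfloor n/2\rfloor$, and choose $j\in K$ minimizing $|f_j|$. Then $|f_j|\le\sigma/\sqrt k$. Since $|\rho_i|\le|f_i|$ on $K$, we have
$$\sum_{i\in K}\xi_i=O(\sqrt n),\qquad \xi_j=O(n^{-1/2}).$$
In particular, $\xi_j\le\delta$ for large $n$, because $\delta$ has order $n^{-1/p}$. By convexity, $((\delta-\xi_i)^+)^p\ge\delta^p-p\delta^{p-1}\xi_i$. Hence (5.5) gives
$$(\beta\tau)^p\ge k\delta^p-p\delta^{p-1}\sum_{i\in K}\xi_i+(c^2/4)^p .$$
As $k\delta^p=(\beta\tau)^p$, this means $(c^2/4)^p=O(n^{1/p-1/2})$, which is false for large $n$. ∎

## 6 Concluding Remarks

The trace-norm bound on the second-order term allows almost all of the centering term to be discarded. Correcting one eigenvalue per iteration gives the $O(\sqrt n\log\varepsilon^{-1})$ bound for CQSDO in a wide neighborhood. Within the class of Definition 5.1, progress of order $1/\sqrt n$ in every iteration requires $\Theta(\log n)$ corrected eigenvalues. The same guarantee requires $\Theta(\sqrt n)$ of them in the 1-norm neighborhood and $\Theta(n)$ in the Frobenius neighborhood. This separates two neighborhoods whose known iteration bounds have the same order.

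These results measure the amount of centering. They do not lower the order of the arithmetic cost of an NT iteration, and we have made no numerical tests. The lower bounds do not cover right-hand sides that depend on the problem data, such as second-order correctors. Whether a data-dependent rank-one term can guarantee progress of order $1/\sqrt n$ in every iteration remains open.

## References

[1] Monteiro, R.D.C., Adler, I., Resende, M.G.C.: A polynomial-time primal-dual affine scaling algorithm for linear and convex quadratic programming and its power series extension. Math. Oper. Res. **15**, 191–214 (1990)

[2] Nesterov, Y., Todd, M.J.: Primal-dual interior-point methods for self-scaled cones. SIAM J. Optim. **8**, 324–364 (1998)

[3] Monteiro, R.D.C., Zhang, Y.: A unified analysis for a class of long-step primal-dual path-following interior-point algorithms for semidefinite programming. Math. Program. **81**, 281–299 (1998)

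[4] Ai, W.: Neighborhood-following algorithms for linear programming. Sci. China Ser. A **47**, 812–820 (2004)

[5] Ai, W., Zhang, S.: An $O(\sqrt nL)$ iteration primal-dual path-following method, based on wide neighborhoods and large updates, for monotone LCP. SIAM J. Optim. **16**, 400–417 (2005)

[6] Li, Y., Terlaky, T.: A new class of large neighborhood path-following interior point algorithms for semidefinite optimization with $O(\sqrt n\log(\operatorname{Tr}(X^0S^0)/\varepsilon))$ iteration complexity. SIAM J. Optim. **20**, 2853–2875 (2010)

[7] Yang, X., Liu, H., Zhang, Y.: A second-order Mehrotra-type predictor-corrector algorithm with a new wide neighbourhood for semi-definite programming. Int. J. Comput. Math. **91**, 1082–1096 (2014)

[8] Pirhaji, M., Zangiabadi, M., Mansouri, H., Nakhaei, A., Shojaeifard, A.: A wide neighborhood interior-point algorithm for convex quadratic semidefinite optimization. J. Oper. Res. Soc. China, published online (2018)

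[9] Dietz, P., Sleator, D.: Two algorithms for maintaining order in a list. In: Proceedings of STOC, pp. 365–372 (1987)

[10] Adler, M., Berenbrink, P., Friedetzky, T., Goldberg, L.A., Goldberg, P., Paterson, M.: A proportionate fair scheduling rule with good worst-case performance. In: Proceedings of SPAA, pp. 101–108 (2003)

[11] Bender, M.A., Farach-Colton, M., Kuszmaul, W.: Achieving optimal backlog in multi-processor cup games. In: Proceedings of STOC (2019). arXiv:1904.02861

[12] Cohen, M.B., Lee, Y.T., Song, Z.: Solving linear programs in the current matrix multiplication time. In: Proceedings of STOC (2019). arXiv:1810.07896

[13] Gondzio, J.: Multiple centrality corrections in a primal-dual method for linear programming. Comput. Optim. Appl. **6**, 137–156 (1996)

[14] Lee, Y.T., Sidford, A.: Path finding I: Solving linear programs with $\tilde O(\sqrt{\mathrm{rank}})$ linear system solves. arXiv:1312.6677 (2013)
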